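# Tight Bounds on Forgetting in Continual Learning with Adaptively Chosen Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning, the next task may depend on the models deployed so far. The oracle bounds of Friedman and Meir show that a Gibbs learner retains each of $T$ positively correlated tasks, with an error that does not grow with $T$, provided the tasks are chosen independently of the learner. We determine how much of this guarantee survives without independence. The bound on average backward transfer survives. In the bound for an individual task, the statistical term $\lambda/m$ becomes $\lambda\sqrt T/m$, and an example shows that this is tight.

No algorithm avoids the factor $\sqrt T$, even with unlimited replay. Suppose each task has $m$ examples and is solved exactly by hypotheses of total prior mass at least $e^{-\kappa}$. The minimax loss on a single task is then of order $\kappa/m$, $\kappa\sqrt T/m$ or $\kappa T/m$, capped at one, according to whether the environment sees nothing, the deployed models, or the training sets. We obtain the corresponding rates for groups of tasks of every size, up to absolute constants.

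## 1 Introduction

A continual learner receives tasks one at a time and must learn each without losing the earlier ones. Once its models are deployed, they can influence which tasks arrive next, through a curriculum, through the reactions of users, or through an adversary.

Friedman and Meir (2024) bound test forgetting for general hypothesis classes. Their Theorem 4.5 concerns the Gibbs posterior with parameter $\lambda$ and $m$ examples per task. If the task losses satisfy a covariance condition, the loss on every old task exceeds that of the prior by at most $\lambda/(8m)$, however many tasks follow. They assume that task choice is independent of learning, and list this as their first limitation.

Earlier lower bounds in continual learning concern particular algorithms (Evron et al., 2022) or limited memory (Knoblauch et al., 2020; Chen et al., 2022). They do not restrict a learner that stores everything. Peng et al. (2026) give upper bounds for statistically dependent tasks.

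The closest lower bounds come from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Interactive fingerprinting shows that $m$ examples cannot support more than $O(m^2)$ adaptive statistical queries (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Nissim et al. (2018), Lyu and Talwar (2024) and Cohen et al. (2026) give refinements, and Steinke and Ullman (2017) treat selection by differentially private algorithms. The analyst in adaptive data analysis may pose an arbitrary new question in every round. Our environment has much less freedom. An old task never changes, it has perfect solutions, and the later tasks must be positively correlated with it on every possible sample.

In this work, we show that even such an environment forces every learner to forget, and we find the rate. Section 3 extends the oracle bounds to adaptive tasks using known tools. Section 4 contains the main contribution, the matching lower bounds. Table 1 summarizes the results.

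**Table 1.** Bounds for a single task, capped at one. Here $\kappa$ is the task complexity of Assumption 2.

| Learner | Environment sees | Bound | Reference |
|---|---|---|---|
| Gibbs | Nothing | Additive term $O(\lambda/m)$ | Friedman and Meir (2024) |
| Gibbs | Deployed models | Additive term $\Theta(\lambda\sqrt T/m)$ | Theorems 3.2, 4.1 |
| Best possible | Nothing | Loss $\Theta(\kappa/m)$ | Classical rate; Theorem 4.2 |
| Best possible | Deployed models | Loss $\Theta(\kappa\sqrt T/m)$ | Theorem 4.2 |
| Best possible | Models and data | Loss $\Theta(\kappa T/m)$ | Theorem 4.2 |

## 2 Problem definition

Fix a hypothesis class $\mathcal H$, a data-free prior $P$, and a loss $\ell(h,z)\in[0,1]$. In round $t\in[T]$, an environment chooses a distribution $\mathcal D_t$. The learner receives a fresh sample $S_t\sim\mathcal D_t^m$ and deploys some $h_t\in\mathcal H$. It may use any randomized function of $S_1,\dots,S_t$, with no limit on memory or computation.

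We write $\mathcal L(h,\mathcal D)$ and $\hat{\mathcal L}(h,S)$ for the expected and empirical losses. A distribution $Q$ in place of $h$ denotes an average over $h\sim Q$.

**Definition 1.** An environment is *oblivious* if it chooses all tasks in advance. It is *adaptive* if $\mathcal D_t$ may depend on $h_1,\dots,h_{t-1}$. It is *data-aware* if $\mathcal D_t$ may also depend on $S_1,\dots,S_{t-1}$.

**Definition 2.** Let $w_i(h)=e^{-\lambda\hat{\mathcal L}(h,S_i)}$. The *Gibbs learner* deploys a fresh draw $h_t\sim\hat Q_{1:t}\propto P\prod_{j\le t}w_j$. We write $\hat Q_{1:t/i}$ for the same distribution with the factor $w_i$ omitted. The *oracle value* of a task is
$$\Phi_\lambda(\mathcal D)=\inf_Q\Big\{\mathcal L(Q,\mathcal D)+\tfrac1\lambda D_{\mathrm{KL}}(Q\|P)\Big\}\le\mathcal L(P,\mathcal D).$$

The following condition is that of Friedman and Meir, imposed at every time.

**Assumption 1 (Covariance at $\lambda$).** For all $i\le t\le T$ and every possible run,
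$$\mathrm{cov}_P(i,[t])\triangleq\mathrm{cov}_P\Big(w_i,\prod_{j\le t,\,j\ne i}w_j\Big)\ge0 .$$
Equivalently, $\mathbb E_{\hat Q_{1:t/i}}w_i\ge\mathbb E_Pw_i$.

For oblivious environments, their proofs of Theorems 4.4 and 4.5 give
$$\mathbb E\,\mathcal L(\hat Q_{1:T},\mathcal D_i)\le\Phi_\lambda(\mathcal D_i)+\frac{\lambda}{8m}\le\mathcal L(P,\mathcal D_i)+\frac{\lambda}{8m}.\tag{1}$$

To compare all learners, we also consider tasks that are individually easy.

**Assumption 2 ($\kappa$-compatibility).** Every task satisfies $P\{h:\mathcal L(h,\mathcal D_t)=0\}\ge e^{-\kappa}$, and Assumption 1 holds at every $\lambda\ge\kappa$.

The first part implies $\Phi_\lambda(\mathcal D_t)\le\kappa/\lambda$. The second covers every $\lambda$ for which that bound is informative.

**Definition 3.** For $1\le r\le T$, the *error on groups of size $r$* is
$$\mathrm{Err}_r=\max_{r\le t\le T}\ \max_{I\subseteq[t],\,|I|=r}\ \mathbb E\Big[\mathcal L(h_t,\mathcal D_t)+\frac1r\sum_{i\in I}\mathcal L(h_t,\mathcal D_i)\Big].$$

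This is the loss on the current task plus the backward transfer loss on a group. The case $r=1$ measures the worst task, and $r=T$ measures the average.

## 3 Oracle bounds for adaptively chosen tasks

Averaged bounds need no independence assumption.

**Theorem 3.1 (Average backward transfer).** In a data-aware environment satisfying Assumption 1, for all $0\le a<t\le T$,
$$\sum_{i=a+1}^t\mathbb E\,\mathcal L(\hat Q_{1:t},\mathcal D_i)\le\sum_{i=a+1}^t\Big(\mathbb E\,\Phi_\lambda(\mathcal D_i)+\frac\lambda{8m}\Big).$$
If $\lambda\le m$, the left side is also at most $2\sum_{i=a+1}^t\mathbb E\,\Phi_\lambda(\mathcal D_i)$.

All proofs are in Appendix B. This one is a martingale PAC-Bayes argument (Seldin et al., 2012), with the multiplicative form following Catoni (2007).

For an individual task, each deployment reveals a little about its sample, and these disclosures accumulate.

**Theorem 3.2 (Individual tasks).** Let $\lambda\le m$, and let the environment be adaptive and satisfy Assumption 1. For $i\le t$, put $\Phi=\mathbb E\,\Phi_\lambda(\mathcal D_i)$ and $\mu=\lambda\sqrt{t-i+1}/m$. Then
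$$\mathbb E\,\mathcal L(\hat Q_{1:t},\mathcal D_i)\le\min\Big\{\Phi+\frac\mu4,\ (1+2\mu+2\mu^2)\,\Phi\Big\}.$$
For an oblivious environment one may take $\mu=\lambda/m$.

The proof uses leave-one-out stability (Feldman and Steinke, 2018) and the information revealed about one example (Bu et al., 2020). The multiplicative form holds because an example influences a Gibbs draw only to the extent that the posterior errs on it.

## 4 Lower bounds for backward transfer

### 4.1 A lower bound for the Gibbs posterior

By (1), fine-tuning on oblivious, positively correlated tasks does almost no harm to a pre-trained prior. With adaptive tasks, the harm can be as large as Theorem 3.2 allows.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for all $T\ge C$ and $\sqrt m\le\lambda\le m/C$. For some finite class, prior and loss, there is an adaptive environment satisfying Assumption 1 in which
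$$\mathbb E\,\mathcal L(\hat Q_{1:T},\mathcal D_1)\ge\mathcal L(P,\mathcal D_1)+\frac1{600}\min\Big\{1,\frac{\lambda\sqrt T}m\Big\}.$$

The example uses a majority vote of deployed models, as in the boosting attack of Blum and Hardt (2015). At $\lambda=\sqrt m$, the choice in Friedman and Meir's Theorem 4.4, the harm is constant after $m$ tasks. The training loss on the first task nevertheless stays at most that of the prior, by (3) below.

### 4.2 Lower bounds for all learners

Our main result shows that neither replay nor a different update rule removes the dependence on $T$.

**Theorem 4.2 (Minimax rates).** Let $\kappa\ge100$, $m\ge1$ and $1\le r\le T$. Fix a type of environment, and set
$$\rho=\min\Big\{1,\frac{\kappa\,\Gamma}m\Big\},\qquad
\Gamma=\begin{cases}1&\text{oblivious},\\ \min\{\sqrt T,\ T/r\}&\text{adaptive},\\ T/r&\text{data-aware}.\end{cases}$$

(a) For every class, prior and loss, a Gibbs learner has $\mathrm{Err}_r\le7\rho$ in all $\kappa$-compatible environments of that type.

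(b) For some finite class, prior and zero-one loss, every learner has $\mathrm{Err}_r\ge c\rho$ in some $\kappa$-compatible environment of that type, where $c=10^{-6}$. The group $I=[r]$ witnesses this bound. In every run, some hypothesis has zero loss on all $T$ tasks.

An adaptive environment therefore reduces the effective sample size from $m$ to $m/\sqrt T$, and it can do so for $\sqrt T$ tasks at once. Constant error becomes unavoidable after order $(m/\kappa)^2$ tasks. Average backward transfer does not reveal this failure, since the Gibbs learner with $\lambda=m$ keeps it at $O(\kappa/m)$.

Subtracting the losses incurred when the tasks were first learned gives a statement about forgetting.

**Corollary 4.3 (Forgetting).** In the environment of Theorem 4.2(b), there is a time $t$ at which either $\mathbb E\,\mathcal L(h_t,\mathcal D_t)>c\rho/3$, or $t\ge r$ and
$$\frac1r\sum_{i=1}^r\mathbb E\big[\mathcal L(h_t,\mathcal D_i)-\mathcal L(h_i,\mathcal D_i)\big]\ge c\rho/3 .$$

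In the construction, each hypothesis has a lookup table that can memorize old examples. The environment rejects hypotheses that were already deployed, so the learner must keep consulting its stored data to find new ones. The environment then identifies examples on which these hypotheses do unusually well, and issues tasks that require memorizing them. Memorization only lowers the old losses, which is why the covariance condition can hold. But a memorized example no longer separates good hypotheses from bad ones, so the stored data gradually become useless.

Scoring and then disabling examples is the strategy of interactive fingerprinting (Steinke and Ullman, 2015). To apply it here, we need the choice of a good hypothesis to be revealing even when perfect hypotheses are available. The following identity provides this.

**Lemma 4.4.** Let $u\in[0,1]$ satisfy $\Pr(u\le v)=e^{-\kappa(1-v)/2}$ for $v\in[0,1]$, so that $u$ has an atom at zero. Given $u$, let $x_1,\dots,x_n$ be independent $\mathrm{Bernoulli}(u^2)$ variables, where $n\ge0$. Define $\xi(u,x)=(u^2-x)/u$ for $u>0$, and $\xi(0,x)=0$. Then $\xi\le1$. Given $u$, each $\xi(u,x_j)$ has mean zero and variance at most one. Moreover,
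$$\mathbb E\Big[\sum_{j=1}^n\xi(u,x_j)\ \Big|\ x_1,\dots,x_n\Big]=\mathbb E\Big[\frac\kappa4(1-u^2)-u\ \Big|\ x_1,\dots,x_n\Big].$$

Here $u^2$ is the error rate of a hypothesis and the $x_j$ are its training errors. Any rule that selects an accurate hypothesis gives the training examples an expected total score of order $\kappa$. Steinke and Ullman (2017) use Beta distributions for a similar purpose, and variance-normalized scores go back to Tardos (2003). The atom at zero gives us exact realizability with no logarithmic loss.

## 5 Limitations

Our constructions are worst-case, and we make no claim about typical curricula. Learners deploy members of $\mathcal H$, as in the PAC-Bayes setting, so predictors outside $\mathcal H$ are not covered. The adaptive lower bound holds on average over rounds, and hence in some round, which need not be the last. The additive term $\lambda\sqrt T/m$ is shown to be tight only for the Gibbs learner, in the range of Theorem 4.1. Optimality among all learners is proved under Assumption 2. Constants are not optimized.

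## 6 Conclusions

Positive loss covariance protects average backward transfer however the tasks are chosen. It cannot protect every task indefinitely once the environment reacts to deployed models. The cost is a factor $\sqrt T$ in sample size, and a suitably tuned Gibbs posterior is optimal among all learners, including those with full replay. This optimality depends on releasing only draws. In our construction the posterior itself identifies the training examples, so publishing it raises the factor to $T$.

## References

- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. IEEE JSAIT, 2020.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
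- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
- E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
- L. Friedman, R. Meir. Data-dependent and oracle bounds on forgetting in continual learning. arXiv:2406.09370, 2024; CoLLAs, 2025.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
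- J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. arXiv:1806.06100, 2018.
- L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.
- Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, P. Auer. PAC-Bayesian inequalities for martingales. IEEE Trans. Inf. Theory, 2012.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

## A Appendix - notation glossary

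| Symbol | Meaning |
|---|---|
| $T,\ m,\ r$ | Number of tasks, examples per task, group size |
| $h_t$ | Hypothesis deployed after task $t$ |
| $w_i$ | Gibbs factor of task $i$ |
| $\hat Q_{1:t},\ \hat Q_{1:t/i}$ | Gibbs posterior with and without task $i$; $\hat Q_{1:0}=P$ |
| $\Phi_\lambda$ | Oracle value of a task |
| $\kappa$ | Task complexity relative to the prior |
| $\xi$ | Score of an example |

## B Appendix - proofs

We use the Donsker–Varadhan formula: for bounded $f$,
$$\log\mathbb E_Pe^f=\sup_Q\{\mathbb E_Qf-D_{\mathrm{KL}}(Q\|P)\},$$
with equality at $Q\propto Pe^f$. Given the past, $S_i$ is an i.i.d. sample from $\mathcal D_i$. Hence
$$\mathbb E\big[-\tfrac1\lambda\log\mathbb E_Pw_i\big]\le\mathbb E\,\Phi_\lambda(\mathcal D_i).\tag{2}$$
The equality case with prior $\hat Q_{1:t/i}$, followed by Assumption 1, gives
$$\hat{\mathcal L}(\hat Q_{1:t},S_i)\le-\tfrac1\lambda\log\mathbb E_{\hat Q_{1:t/i}}w_i\le-\tfrac1\lambda\log\mathbb E_Pw_i\le\hat{\mathcal L}(P,S_i).\tag{3}$$

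In both constructions, an example is identified with its vector of losses, so $\ell(h,z)=z(h)$. A *null* example or task has loss zero everywhere.

### B.1 Proof of Theorem 3.1

Let $f_i(h)=-\log\mathbb E_{S\sim\mathcal D_i^m}e^{-\lambda\hat{\mathcal L}(h,S)}$. Sums and products below run over $a<i\le t$. For each $h$, the product $\prod_ie^{f_i(h)}w_i(h)$ has mean one given the history through round $a$, by successive conditioning.

Apply the Donsker–Varadhan formula with prior $\hat Q_{1:a}$, and then Jensen's inequality:
$$\mathbb E\sum_i\mathbb E_{\hat Q_{1:t}}f_i\le\mathbb E\Big[\lambda\sum_i\hat{\mathcal L}(\hat Q_{1:t},S_i)+D_{\mathrm{KL}}(\hat Q_{1:t}\|\hat Q_{1:a})\Big]=-\mathbb E\sum_i\log\mathbb E_{\hat Q_{1:i-1}}w_i .$$
By $\mathrm{cov}_P(i,[i])\ge0$ and (2), this is at most $\lambda\sum_i\mathbb E\,\Phi_\lambda(\mathcal D_i)$.

Hoeffding's lemma gives $f_i(h)\ge\lambda\mathcal L(h,\mathcal D_i)-\lambda^2/(8m)$, which proves the first claim. Convexity gives $f_i(h)\ge m(1-e^{-\lambda/m})\mathcal L(h,\mathcal D_i)$. For $\lambda\le m$ this is at least $\lambda\mathcal L(h,\mathcal D_i)/2$, which proves the second. ∎

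### B.2 Proof of Theorem 3.2

Let $\eta=\lambda/m\le1$, and let $z$ be the first example in $S_i$. Let $\mathcal C$ consist of the environment's random seed, the history before $S_i$, and the other examples in $S_i$. Let $Y=(h_i,S_{i+1},h_{i+1},\dots,S_t,h_t)$.

Consider a reference process in which the factor $e^{-\eta\ell(h,z)}$ is deleted from every posterior. Its law for $Y$ given $\mathcal C$ does not depend on $z$. Thus the conditional mutual information $\mathsf I=I(z;Y\mid\mathcal C)$ is at most the expected KL divergence from the true law of $Y$ given $(z,\mathcal C)$ to the reference law.

Expand this divergence by the chain rule. Later samples contribute nothing, because the environment sees only deployed hypotheses. The draw at time $a$ contributes the expectation of
$$\log\mathbb E_{\hat Q_{1:a}}e^{\eta\ell(h,z)}-\eta\,\mathbb E_{\hat Q_{1:a}}\ell(h,z)\le\eta^2\min\Big\{\tfrac18,\ \mathbb E_{\hat Q_{1:a}}\ell(h,z)\Big\}.$$
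The two bounds follow from Hoeffding's lemma and from $e^x\le1+x+x^2$ on $[0,1]$.

By symmetry among the examples, (2) and (3), we have $\mathbb E\,\ell(h_a,z)=\mathbb E\,\hat{\mathcal L}(h_a,S_i)\le\Phi$. Summing over $i\le a\le t$ gives
$$\mathsf I\le\mu^2\min\{1/8,\Phi\}.$$
For an oblivious environment, omit $h_i,\dots,h_{t-1}$ from $Y$. One draw remains, so the same bound holds with $\mu=\eta$.

Put $p=\mathbb E\,\ell(h_t,z)\le\Phi$ and $q=\mathbb E\,\mathcal L(h_t,\mathcal D_i)$. These are the means of $\ell(h_t,z)$ under the joint law and under the law making $z$ and $Y$ independent given $\mathcal C$. Data processing bounds the binary divergence: $\mathrm{kl}(p\|q)\le\mathsf I$.

Pinsker's inequality gives $q\le\Phi+\mu/4$. For $q>p$, the inequality $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$ gives
$$q\le p+\sqrt{2p\mathsf I}+2\mathsf I\le(1+2\mu+2\mu^2)\Phi.\qquad∎$$

### B.3 Proof of Theorem 4.1

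Let $R$ be the largest odd integer at most $\min\{T/4,(m/\lambda)^2\}$. Put $\epsilon=\lambda\sqrt R/m$ and $M=\lceil e^{\lambda/2}\rceil$. All $o(1)$ terms are uniform as $C\to\infty$. In this limit $R,\lambda\to\infty$, and
$$R\le\lambda^2,\qquad m\epsilon^2\ge R,\qquad\lambda\epsilon\ge\sqrt R,\qquad\tfrac13\min\{1,\lambda\sqrt T/m\}\le\epsilon\le1 .$$

**Construction.** An example of task 1 is generated by a uniform $x\in\{\pm1\}^M$. With $\beta=e^{-\lambda}M^{-R}$, the hypotheses are as follows.

| Hypothesis | Loss | Prior mass |
|---|---|---|
| $d_U$, $U\in[M]^R$ | $\frac12+\frac\epsilon{128}-\frac14\operatorname{sign}\sum_{l}x_{U_l}$ | $\beta$ each |
| $a_n'$, $n\in[M]$ | $\frac12-\frac14x_n-\frac2\lambda$ | $\beta/M$ each |
| $a_n$, $n\in[M]$ | $\frac12-\frac14x_n$ | The remainder, equally |

Tasks $2,\dots,R$ are null, so $h_1,\dots,h_R$ are independent draws from $\hat Q_{1:1}$. If they have the form $a_{U_1},\dots,a_{U_R}$, this defines $U$. Otherwise set $U=(1,\dots,1)$. Every remaining task has loss zero on $G=\{d_U,a_1',\dots,a_M'\}$ and loss one elsewhere.

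**Covariance.** Let $W=\frac1M\sum_nw_1(a_n)\ge e^{-\lambda}$. For every sample and every $U$,
$$\mathbb E_Pw_1\le W+\beta e^2W+e^{-\lambda}\le3W\le\tfrac12e^2W\le\mathbb E_P[w_1\mid G].$$
Thus $\mathrm{cov}_P(w_1,\mathbf 1_G)\ge0$. This proves Assumption 1 for $i=1$, since the product of the other factors is a nondecreasing affine function of $\mathbf 1_G$. For $i>R$, it gives $\hat Q_{1:t/i}(G)\ge\hat Q_{1:1}(G)\ge P(G)$, as required. Null tasks have covariance zero.

**The hypothesis $d_U$ fits the sample.** Let $x^1,\dots,x^m$ generate $S_1$. Put
$$\theta=\frac\lambda{4m},\qquad Y_n=\frac{\exp(\theta\sum_jx^j_n)}{\cosh^m\theta},\qquad\bar Y=\frac1M\sum_nY_n .$$
Then $\mathbb EY_n=1$ and $\mathbb EY_n^2=(1+\tanh^2\theta)^m\le e^{\lambda/16}$.

The posterior $\hat Q_{1:1}$ gives mass at most $4e^{-\lambda/4}$ to hypotheses other than the $a_n$. Up to $o(1)$ in total variation, we may therefore take the $U_l$ to be independent given $S_1$, with probabilities $Y_n/(M\bar Y)$.

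Let $\mathcal E$ be the event that $\bar Y\le1+R^{-2}$ and the sample mean of $\operatorname{sign}\sum_lx_{U_l}$ is at least $\epsilon/16$. Fix a tuple $U$ with distinct entries, and let $\Pr_U$ be the law of $S_1$ tilted by $\prod_lY_{U_l}$. The probability of drawing this tuple and having $\mathcal E$ is
$$M^{-R}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\bar Y^{-R}\prod_lY_{U_l}\Big]\ge M^{-R}e^{-1/R}\Pr\nolimits_U(\mathcal E).\tag{4}$$

Under $\Pr_U$ all signs are independent, and those with index in $U$ have mean $\tanh\theta$. For $R$ independent signs of mean $v$, the derivative in $v$ of their expected majority is
$$R\binom{R-1}{(R-1)/2}2^{1-R}(1-v^2)^{(R-1)/2}\ge\sqrt{R/2}\,(1-Rv^2/2).$$
Since $\theta\sqrt R=\epsilon/4\le1/4$, the expected majority at $v=\tanh\theta$ is at least $\epsilon/8$. By Chebyshev's inequality, its sample mean falls below $\epsilon/16$ with probability at most $256/R$.

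Separating the indices in $U$ from the rest also gives
$$\mathbb E_U(\bar Y-1)_+\le Re^{\lambda/16}/M+\sqrt{e^{\lambda/16}/M}=o(R^{-2}).$$
Hence $\Pr_U(\mathcal E)=1-o(1)$. At least a fraction $1-R^2/M$ of tuples have distinct entries, so summing (4) gives $\Pr(\mathcal E)=1-o(1)$.

**The final posterior.** On $\mathcal E$, we have $w_1(d_U)\ge e^{-\lambda/2+\lambda\epsilon/128}$ and $W\le2e^{-\lambda/2+\lambda^2/(32m)}$. The posterior odds of $d_U$ against the rest of $G$ are therefore
$$\frac{w_1(d_U)}{e^2W}\ge\frac1{2e^2}\exp\Big(\frac{\lambda^2}m\Big(\frac{\sqrt R}{128}-\frac1{32}\Big)\Big)\longrightarrow\infty .$$
The final mass outside $G$ is at most $e^{-\lambda(T-R)}/(\beta e^{-\lambda})\le e^{-\lambda(T-2R-2)}=o(1)$. So $\mathbb E\,\hat Q_{1:T}(d_U)=1-o(1)$.

The test loss of $d_U$ is $\frac12+\frac\epsilon{128}$, and every hypothesis has test loss at least $\frac12-\frac2\lambda=\frac12-o(\epsilon)$. Since $\mathcal L(P,\mathcal D_1)\le\frac12+e^{-\lambda}\epsilon$, the expected loss exceeds that of the prior by at least $\epsilon/200$ for large $C$. ∎

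### B.4 Proof of Lemma 4.4

The bound on $\xi$ and its conditional moments follow from the definition. Fix a binary vector with $q$ ones, whose likelihood is $\Lambda(u)=u^{2q}(1-u^2)^{n-q}$. On $(0,1)$, the density of $u$ is $p(u)=\frac\kappa2e^{-\kappa(1-u)/2}$, and
$$\frac d{du}\big[(1-u^2)\Lambda p\big]=\Lambda p\,\Big[\frac\kappa2(1-u^2)-2u-2\,\frac{nu^2-q}u\Big].$$
The integral over $(0,1)$ equals $-\frac\kappa2\Lambda(0)\Pr(u=0)$. The atom at zero cancels this boundary term exactly, so
$$\mathbb E\Big[\Lambda(u)\Big(\frac\kappa2(1-u^2)-2u-2\sum_j\xi(u,x_j)\Big)\Big]=0 .$$
Dividing by $2\,\mathbb E\Lambda(u)$ proves the identity. ∎

### B.5 Proof of Theorem 4.2(a)

Since $\mathrm{Err}_r\le2$, we may assume $\kappa\Gamma\le m$. Each choice of $\lambda$ below then lies in $[\kappa,m]$. By Theorem 3.1 with $a=t-1$, the loss on the current task is at most $2\kappa/\lambda$.

In the oblivious case take $\lambda=m$. In the adaptive case with $\Gamma=\sqrt T$, take $\lambda=m/\sqrt T$. In both cases $\mu\le1$, and Theorem 3.2 bounds each task's loss by $5\kappa/\lambda$.

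In the remaining cases $\Gamma=T/r$. Take $\lambda=m$. Theorem 3.1 bounds the total loss over all tasks by $2\kappa T/m$, so every group average is at most $2\kappa T/(rm)$. ∎

### B.6 Proof of Theorem 4.2(b)

#### Step 1: Construction

Set
$$s=\max\{1,\lfloor\Gamma/50\rfloor\},\quad b=\lfloor\kappa/25\rfloor,\quad N=bs,\quad\alpha=\min\Big\{1,\frac{\kappa s}{1000m}\Big\},\quad\sigma=e^{-\kappa/8}.$$
Then $\alpha\ge10^{-5}\rho$. Since $\kappa\ge100$, we also have $b\ge\kappa/50$ and $\sigma\le10^{-b}/4\le10^{-4}$.

Let $\Omega$ be the disjoint union of blocks $\Omega_1,\dots,\Omega_r$, each of size $N$. A *column* consists of independent $u_1,\dots,u_r$ with the law in Lemma 4.4, and conditionally independent bits $x_j\sim\mathrm{Bernoulli}(u_i^2)$ for $j\in\Omega_i$. Let $\nu$ be the law of $x\in\{0,1\}^\Omega$. It has full support, so we may define
$$M=\Big\lceil\big(1600\cdot20^{|\Omega|}+4T\big)\big/\min_v\nu(v)\Big\rceil .$$

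The class is $\mathcal H=G\cup\{e_0,e_1,e_*\}$, where $G=[10]^\Omega\times[M]$. For $h=(g,n)\in G$, the vector $g$ is its lookup table. The prior spreads mass $\sigma^2$ uniformly over $G$, gives $\sigma^8=e^{-\kappa}$ to each of $e_0,e_1$, and gives the remainder to $e_*$. The three auxiliary hypotheses serve to meet Assumption 2.

An *instance* consists of uniform keys $y\in[10]^\Omega$ and an independent column $(u^h,x^h)$ for every $h\in G$. The environment knows the instance, and the learner does not. Call it *regular* if, for all $g$ and $v$,
$$\tfrac34M\nu(v)\le\#\{n:x^{(g,n)}=v\}\le\tfrac54M\nu(v).$$
Chebyshev's inequality and a union bound over the $20^{|\Omega|}$ pairs show that a random instance is regular with probability at least $0.99$.

*The first $r$ tasks.* For $j\in\Omega$, define an example by
$$z_j(g,n)=x_j^{(g,n)}\,\mathbf 1\{g_j\ne y_j\},\qquad z_j(e_0)=z_j(e_1)=z_j(e_*)=1 .$$
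With probability $\alpha$, task $i\le r$ draws $z_j$ for a uniform $j\in\Omega_i$. Otherwise it draws the null example, a standard device from Ehrenfeucht et al. (1989). Let $J\subseteq\Omega$ be the set of sampled indices. Then
$$\mathbb E|J|\le r\kappa s/1000\le0.05\,rN.\tag{5}$$

*The later tasks.* The environment builds sets $\emptyset=A_r\subseteq A_{r+1}\subseteq\cdots\subseteq\Omega$, adding at most $b$ indices per round by a rule given in Step 4. For $t\ge r$, put
$$G_t=\{(g,n)\in G:\ g_j=y_j\text{ for all }j\in A_t\}\setminus\{h_r,\dots,h_{t-1}\}.$$
These sets decrease from $G_r=G$. Task $t>r$ consists of one example, with loss zero on $B_t=G_t\cup\{e_{t\bmod2}\}$ and loss one elsewhere. Note that $e^{-\kappa}\le P(B_t)\le2\sigma^2$.

#### Step 2: Every run on a regular instance is compatible

Let $f:\{0,1\}^\Omega\to[0,\infty)$ be nonincreasing. We regard it as a function on $\mathcal H$ through the loss vector $(z_j(h))_j$. It takes its minimum on the auxiliary hypotheses.

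Let $\bar f(A)$ be the mean of $f$ when we draw $x\sim\nu$, zero the coordinates in $A$, and zero each other coordinate independently with probability $1/10$. This mean is nondecreasing in $A$. It factorizes over functions of disjoint sets of blocks.

A fraction $10^{-|A_a|}$ of the vectors $g$ agree with $y$ on $A_a$. For each such $g$, removing at most $T$ deployed hypotheses leaves between $\frac12M\nu(v)$ and $2M\nu(v)$ columns with bit vector $v$. Therefore
$$\tfrac12\sigma^210^{-|A_a|}\bar f(A_a)\le\mathbb E_P[f\mathbf 1_{G_a}]\le2\sigma^210^{-|A_a|}\bar f(A_a).\tag{6}$$
Since $10^{-b}/4\ge\sigma$, this implies
$$\mathbb E_P[f\mathbf 1_{G_{a+1}}]\ge\sigma\,\mathbb E_P[f\mathbf 1_{G_a}].\tag{7}$$

Apply (6) with $a=r$ to the indicator that block $i$ is zero. As $\Pr(u_i=0)=\sigma^4$, the perfect hypotheses for task $i\le r$ have prior mass at least $\sigma^6/2\ge e^{-\kappa}$. Applying (6) with $a=T$ to the indicator of the zero vector gives a hypothesis that is perfect on all tasks.

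It remains to check covariance for $\lambda\ge\kappa$, where $e^{-\lambda}\le\sigma^8$. For $i\le r$, let $\phi=w_i-w_i(e_*)$. This is a nonnegative, nonincreasing function of block $i$ that vanishes outside $G$. Subtracting a constant does not change a covariance.

*Case $i\le t\le r$.* Let $\psi$ be the product of the other factors, minus its value at $e_*$. By (6) and factorization,
$$\mathbb E_P[\phi\psi]\ge\tfrac12\sigma^2\bar\phi(\emptyset)\bar\psi(\emptyset)\ge4\sigma^4\bar\phi(\emptyset)\bar\psi(\emptyset)\ge\mathbb E_P\phi\ \mathbb E_P\psi .$$

*Case $i=t=r+1$.* Let $\psi$ be $\prod_{j\le r}w_j$ minus its value at $e_*$. By (7), $\mathbb E_P[\psi\mathbf 1_{B_i}]\ge\sigma\mathbb E_P\psi\ge P(B_i)\mathbb E_P\psi$. This suffices, since $w_i$ is an increasing affine function of $\mathbf 1_{B_i}$.

In the other cases, $Q=\hat Q_{1:t/i}$ includes $q\ge1$ later tasks, where $t-r\le q+1$. We claim that
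$$Q(G)\ge1/2.\tag{8}$$
First ignore the factors of the tasks in $[r]$. By (7), the unnormalized weight of $G$ is at least $P(G_t)\ge\sigma^{q+3}$. The weight of $e_*$ is at most $\sigma^{8q}$. Each of $e_0,e_1$ fails at least $q/2-1$ of the $q$ tasks, so its weight is at most $\sigma^{\max\{8,4q\}}$. These three weights total at most $3\sigma^{q+6}\le\sigma^{q+3}$. The ignored factors are smallest on the auxiliary hypotheses, which proves (8).

*Case $i\le r<t$.* Let $\psi=\prod_{j\le r,\,j\ne i}w_j$. By (6), for every $a$,
$$\mathbb E_P[\phi\psi\mathbf 1_{G_a}]\ge\tfrac14\bar\phi(\emptyset)\,\mathbb E_P[\psi\mathbf 1_{G_a}].$$
On $G$, the product $\prod_{r<j\le t}w_j$ is a nonnegative combination of the indicators of the nested sets $G_r,\dots,G_t$. Hence
$$\mathbb E_Q\phi\ge\tfrac14\bar\phi(\emptyset)Q(G)\ge\tfrac18\bar\phi(\emptyset)\ge2\sigma^2\bar\phi(\emptyset)\ge\mathbb E_P\phi .$$

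*Case $r<i\le t$ with $t\ge r+2$.* For $r\le a<i$, a hypothesis in $G_a\setminus G_{a+1}$ fails $t-a-1$ of the later tasks included in $Q$. A hypothesis in $G_i$ fails at most $t-i$ of them. Applying (7) to $\prod_{j\le r}w_j$ gives
$$\frac{Q(G_a\setminus G_{a+1})}{Q(G_i)}\le\sigma^{8(i-a-1)}\sigma^{-(i-a)}.$$
The sum over $a$ is at most $2/\sigma$. By (8), $Q(B_i)\ge\sigma/6\ge P(B_i)$, as required.

#### Step 3: What the learner knows

Fix a learner and draw the instance at random. For $t\ge r$, define
$$X_t=\mathcal L(h_t,\mathcal D_t)+\frac1{\alpha r}\sum_{i\le r}\mathcal L(h_t,\mathcal D_i)\in[0,2].$$
It suffices to show that $\mathbb EX_t\ge0.7$ for some $t$. Irregular instances contribute at most $0.02$, so some fixed regular instance then has $\mathbb EX_t\ge2/3$. On that instance, $\mathrm{Err}_r\ge2\alpha/3\ge c\rho$.

Call $x_j^{(g,n)}$ *visible* if $j\in J$ and $g_j\ne y_j$. Let $\mathcal F_r$ be generated by the learner's seed, the sequences of indices and null draws in $S_1,\dots,S_r$, the keys in $J$, and all visible bits. Obtain $\mathcal F_{t+1}$ from $\mathcal F_t$ by revealing the whole column of $h_t$, if $h_t\in G$, and then the keys in $A_{t+1}$.

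The rules in Step 4 choose $A_{t+1}$ from information already revealed. Thus $A_t$, $G_t$, $S_1,\dots,S_t$ and $h_t$ are $\mathcal F_t$-measurable.

Given $\mathcal F_r$, the columns and the remaining keys are mutually independent. Each later step reveals some of these objects in full, choosing them from what is already known. The unrevealed objects therefore keep their conditional laws.

If $h_t\in G_t$, its column has not been revealed, and its visible bits all have indices in $J\setminus A_t$. Given $\mathcal F_t$, each $u_i^{h_t}$ follows its posterior law given the visible bits in block $i$. Given also $u^{h_t}$, the other bits are fresh Bernoulli variables. On this event, set
$$V_t=\frac1r\sum_{i\le r}\big(1-(u_i^{h_t})^2\big),\qquad\xi_{t,j}=\xi(u_i^{h_t},x_j^{h_t})\quad(j\in\Omega_i).$$
Set both to zero if $h_t\notin G_t$.

If $h_t\notin G_t$, then $X_t\ge1$. Otherwise, $1-X_t$ is at most the fraction of indices with $z_j(h_t)=0$. For $j\notin J\cup A_t$, this requires a matching key, which has conditional probability $1/10$, or a zero bit. With (5), we obtain
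$$1-\mathbb EX_t\le0.15+\frac{\mathbb E|A_t\setminus J|}{rN}+\mathbb EV_t.\tag{9}$$

Apply Lemma 4.4 to the visible bits in each block. The scores of the other bits have conditional mean zero. Since $4/\kappa\le0.04$, this gives
$$\mathbb E[V_t\mid\mathcal F_t]\le0.04+\frac4{\kappa r}\,\mathbb E\Big[\sum_{j\in J\setminus A_t}\xi_{t,j}\ \Big|\ \mathcal F_t\Big].\tag{10}$$

#### Step 4: The three environments

*Oblivious, or any type with $\Gamma<50$.* Here $s=1$. Replace all later tasks by null tasks, which preserves compatibility. Since $\xi\le1$, (5) and (10) give $\mathbb EV_r\le0.044$. By (9), $\mathbb EX_r\ge0.8$.

*Data-aware, with $\Gamma\ge50$.* Add $b$ new members of $J$ to $A_t$ per round until none remain. Since $|J|\le brs$ and $rs\le T/50\le T-r$, we have $A_T=J$. By (9) and (10), $\mathbb EX_T\ge0.81$.

On a regular instance, every vector in $\{0,1\}^\Omega$ is the loss vector of some member of $G$: take $g$ to differ from $y$ everywhere. The examples $z_j$ are therefore distinct, and the environment can read $J$ from the samples. It can also read $J$ from a published Gibbs posterior, by comparing the weights of hypotheses whose loss vectors are a unit vector and zero.

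*Adaptive, with $\Gamma\ge50$.* Here $s\le\sqrt T/50$ and $rs\le T/50$. The number of rounds $t\ge r$ is $T'=T-r+1\ge0.98T$.

The environment keeps a score for each $j\in\Omega$, initially zero. It *flags* $j$ when the score reaches $4\sqrt T$. Round $t$ is *quiet* if every index flagged before it belongs to $A_t$. After seeing $h_t$, the environment proceeds as follows.

1. If the round is quiet, it adds $\xi_{t,j}$ to the score of every $j\notin A_t$.
2. It forms $A_{t+1}$ by adding the first $b$ flagged indices outside $A_t$, in a fixed order, or all of them if there are fewer.

This rule uses only the instance and the deployed hypotheses.

For $j\notin J$, the score is a martingale whose increments have conditional variance at most one. Doob's maximal inequality bounds the probability of flagging $j$ by $1/16$. Hence $\mathbb E|A_t\setminus J|\le rN/16$ for every $t$.

A round that is not quiet follows the addition of exactly $b$ indices. There are therefore at most $rN/b\le T/50$ such rounds. A flagged index receives no further increments, so every score is at most $4\sqrt T+1\le5\sqrt T$.

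Quietness of round $t$ is $\mathcal F_t$-measurable. Sum (10) over the quiet rounds, where the score terms add up to the final scores of the indices in $J$. Use $V_t\le1$ in the other rounds. By (5),
$$\sum_{t=r}^T\mathbb EV_t\le\frac T{50}+0.04\,T'+\frac{20\sqrt T\,\mathbb E|J|}{\kappa r}\le0.04\,T'+0.0204\,T\le0.061\,T'.$$
Averaging (9) now gives
$$\frac1{T'}\sum_{t=r}^T\mathbb EX_t\ge1-0.15-0.0625-0.061>0.7 .$$
Some round therefore has $\mathbb EX_t\ge0.7$, which completes the proof. ∎
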